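# A Scalar Analysis of Node Subsampling for Linear Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a linear graph convolutional network is a least-squares problem with design matrix $AX$, where $A\in\mathbb R^{n\times n}$ is an adjacency matrix and $X\in\mathbb R^{n\times d}$ holds the node features. Shin, Shomorony and Zhao proposed a two-stage sampler that reads $O(nd\varepsilon^{-2}\log n)$ entries of $A$. Their main theorem asserts that the sampled optimum is at most $1+\varepsilon$ times the full optimum. It names no success probability, although its derivation claims $1-n^{-\Omega(1)}$. We show that the high-probability statement is false, and give short proofs of what is true. By Markov's inequality, the printed bound holds on every input with probability at least $\varepsilon/(1+\varepsilon)$. This probability is optimal, even under the original assumptions. The bound holds with high probability after we add an explicit error term, and without that term when the optimal residual is above the noise level of the first stage. For fixed $\varepsilon$, this threshold is optimal up to a constant factor. The high-probability proof uses only Cauchy–Schwarz and a scalar Chernoff bound, which we also prove.

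## 1 Introduction

Graph neural networks make predictions by aggregating features along edges. On a dense graph with $n$ nodes and $d$ features per node, one round of aggregation costs order $n^2d$ operations when done directly. How much of the graph can a training algorithm leave unread?

Shin, Shomorony and Zhao [1] studied this question for a linear graph convolutional network (GCN). Given labels $\mathbf y\in\mathbb R^n$, the task is to find weights attaining

$$\mathrm{OPT}:=\min_{\mathbf w}L(\mathbf w),\qquad L(\mathbf w):=\|\mathbf y-AX\mathbf w\|^2. \tag{1}$$

Their first stage estimates $AX$ from a few columns of $A$. Their second stage uses the leverage scores of this estimate to select and rescale $O(d\varepsilon^{-2}\log n)$ rows, giving $(\tilde A,\tilde{\mathbf y})$. Their main result [1, Theorem 2] assumes that all entries of $AX$ are $\Omega(n)$. It states that the solution $\tilde{\mathbf w}$ of the sampled problem satisfies

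$$\|\tilde{\mathbf y}-\tilde AX\tilde{\mathbf w}\|^2\le(1+\varepsilon)\,\mathrm{OPT}. \tag{2}$$

The argument in [1] compares the estimated leverage scores with the true ones, and then obtains a subspace embedding from the matrix Chernoff bound. Both steps are asserted with probability $1-n^{-\Omega(1)}$. The theorem itself gives no probability.

**We do not prove (2) with high probability under the original assumptions alone, because that statement is false.** For the unchanged algorithm, we prove the following.

1. Inequality (2) always holds with probability at least $\varepsilon/(1+\varepsilon)$ (Theorem 1). No larger constant is valid under the assumptions of [1] (Theorem 3(a)).
2. Under those assumptions, (2) holds with high probability up to an additive term $\varepsilon\Delta^2$, where $\Delta$ measures the noise of the first stage. The term can be dropped if $\Delta=O(\sqrt{\mathrm{OPT}})$ (Theorem 2). This condition cannot be relaxed by any factor that tends to infinity with $n$ (Theorem 3(b)).

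The simplification comes from following one vector, the optimal residual, through both stages. We need no true leverage scores, subspace embedding or matrix concentration for these results.

The left side of (2) is the loss on the sample. Section 5 treats the separate question of how $\tilde{\mathbf w}$, or any other output, can perform on the whole graph.

**Notation:** As in [1], we assume $d<n$, $0\le a_{ij}\le M$ and $|X_{ij}|\le M$ for a constant $M$. We write $Z:=AX$, fix a minimizer $\mathbf w^*$ of $L$, and set $\mathbf r:=\mathbf y-Z\mathbf w^*$, so that $\|\mathbf r\|^2=\mathrm{OPT}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The symbols $\mathbf e_i$, $\mathbf 1$ and $\mathbf 1_T$ denote a standard basis vector, the all-ones vector and the indicator of $T\subseteq[n]$. Logarithms are natural. We take $0<\varepsilon<1$, with $\varepsilon$ bounded away from $1$ in complexity estimates.

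**Related Work:** Appendix A discusses earlier work and the origins of the tools we use.

## 2 Motivation: Sampling a Single Vector

To bound a minimum from above, it is enough to evaluate the objective at one point. For (2), this means estimating the single sum $\sum_i r_i^2$. Two standard facts suffice.

**Definition 1.** Let $\Pi$ be the orthogonal projector onto the column space of a matrix $H$. The $i$th leverage score of $H$ is $\ell_i(H):=\Pi_{ii}=\|\Pi\mathbf e_i\|^2$.

**Proposition 1.** The scores sum to $\operatorname{rank}(H)$, and every $\mathbf u$ in the column space of $H$ satisfies $|u_i|\le\sqrt{\ell_i(H)}\,\|\mathbf u\|$.

Indeed, the sum is $\operatorname{tr}\Pi$, and the inequality is Cauchy–Schwarz applied to $u_i=\langle\Pi\mathbf e_i,\mathbf u\rangle$. The second fact is a Chernoff bound, proved in Appendix B.

**Lemma 1.** Let $I_j\sim\mathrm{Bern}(p_j)$ be independent, and let $m>0$. Suppose that real numbers $b_j$ satisfy $\sum_j|b_j|\le\mu$, and that $m|b_j|\le\mu p_j$ whenever $p_j<1$. Then, for $0<\delta\le1$,

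$$\Pr\Big(\Big|\sum_{j:I_j=1}\frac{b_j}{p_j}-\sum_jb_j\Big|>\delta\mu\Big)\le2e^{-\delta^2m/4}.$$

## 3 Analysis of the Two-Stage Algorithm via the Optimal Residual

For constants $C,c>0$, put

$$B:=C\varepsilon^{-2}\log n,\qquad K:=c\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2\varepsilon^{-2}\log n. \tag{3}$$

The procedure below combines Algorithms 1, 4 and 5 of [1]. Probabilities are capped at one, as in Section 2 of that paper.

**Algorithm 1** Two-stage sampling [1]

1. Draw independent $I_j\sim\mathrm{Bern}(p)$ for $j\in[n]$, where $p=\min\{B/n,1\}$. Set $\hat Z=p^{-1}\sum_{j:I_j=1}A_{:j}X_{j:}$.
2. Compute $\ell_i:=\ell_i([\hat Z\mid-\mathbf y])$ and $q_i:=\min\{K\ell_i,1\}$ for $i\in[n]$.
3. Draw independent $J_i\sim\mathrm{Bern}(q_i)$. Form $(\tilde A,\tilde{\mathbf y})$ from the rows $(A_{i:},y_i)/\sqrt{q_i}$ with $J_i=1$.
4. Return the minimum-norm minimizer $\tilde{\mathbf w}$ of $\tilde L(\mathbf w):=\|\tilde{\mathbf y}-\tilde AX\mathbf w\|^2$.

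Since $\tilde{\mathbf w}$ minimizes $\tilde L$,

$$\tilde L(\tilde{\mathbf w})\le\tilde L(\mathbf w^*)=\sum_{i:J_i=1}\frac{r_i^2}{q_i}. \tag{4}$$

This already gives the printed inequality, with what Section 4 shows to be the best possible probability.

**Theorem 1.** For every input and every $t>1$, Algorithm 1 satisfies $\Pr(\tilde L(\tilde{\mathbf w})>t\,\mathrm{OPT})\le1/t$. In particular, (2) holds with probability at least $\varepsilon/(1+\varepsilon)$.

*Proof.* If $\mathrm{OPT}=0$, the right side of (4) vanishes. Otherwise, its expectation given the first stage is $\sum_{i:q_i>0}r_i^2\le\mathrm{OPT}$. Apply Markov's inequality. ∎

For high probability, we must also bound the individual terms of (4).

### 3.1 First Stage: Bounding Each Coordinate of the Residual

We use the density hypothesis of the original theorem [1, Assumption 2].

**Assumption 1.** Every entry of $AX$ is at least $c_1n$, for a constant $c_1>0$.

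Entries of $AX$ are at most $M^2n$, so $\gamma:=c_1/M^2$ lies in $(0,1]$. Define the noise level

$$\Delta:=\varepsilon\,n^{3/2}M\,\|X\mathbf w^*\|_\infty. \tag{5}$$

**Lemma 2.** Under Assumption 1, with probability at least $1-4n^{1-\gamma^2C/36}$,

$$|r_i|\le\sqrt{\ell_i}\,(\|\mathbf r\|+\Delta)\qquad\text{for all }i\in[n]. \tag{6}$$

The proof, in Appendix C, applies Proposition 1 to two vectors. One is $\mathbf y-\hat Z\mathbf w^*$, which is coordinatewise close to $\mathbf r$. The other is the first column of $\hat Z$. Its entries are all comparable, so $\ell_i=\Omega(1/n)$ for every $i$, which lets us absorb the coordinatewise error.

### 3.2 Second Stage: Concentration of the Sampled Loss

**Theorem 2.** Under Assumption 1, for each $\tau\in(0,1]$, Algorithm 1 satisfies

$$\tilde L(\tilde{\mathbf w})\le\mathrm{OPT}+\tau\varepsilon\big(\sqrt{\mathrm{OPT}}+\Delta\big)^2 \tag{7}$$

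with probability at least $1-4n^{1-\gamma^2C/36}-2n^{-c\tau^2/4}$. Consequently, for $C>36/\gamma^2$, each of the following holds with probability $1-n^{-\Omega(1)}$:

- (a) $\tilde L(\tilde{\mathbf w})\le(1+\varepsilon)\,\mathrm{OPT}+\varepsilon\Delta^2$.
- (b) $\tilde L(\tilde{\mathbf w})\le(1+\varepsilon)\,\mathrm{OPT}$, provided that $\Delta\le\kappa\sqrt{\mathrm{OPT}}$ for a constant $\kappa$.

*Proof.* Condition on a first stage satisfying (6), and let $\mu=(\|\mathbf r\|+\Delta)^2$. Then $\sum_ir_i^2\le\mu$, and $Kr_i^2\le\mu q_i$ whenever $q_i<1$. Apply Lemma 1 to the sum in (4), with $b_i=r_i^2$, $m=K$ and $\delta=\tau\varepsilon$. This gives (7). Take $\tau=1/2$ for (a) and $\tau=(1+\kappa)^{-2}$ for (b). ∎

To interpret the condition in (b), consider $d=1$. There $c_1n^{3/2}|w^*|\le\|Zw^*\|\le\|\mathbf y\|$, so $\Delta\le\varepsilon\|\mathbf y\|/\gamma$. The condition therefore holds whenever the relative residual $\|\mathbf r\|/\|\mathbf y\|$ is $\Omega(\varepsilon)$.

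**Sample complexity and run-time:** Proposition 1 gives $\sum_iq_i\le(d+1)K$. Use Lemma 1 with $\delta=1$, first with $b_j=p$ and $m=\mu=B$, and then with $b_i=q_i$ and $m=\mu=(d+1)K$. Except with probability $2e^{-B/4}+2e^{-(d+1)K/4}$, the algorithm reads at most $2B$ columns and $2(d+1)K$ rows of $A$. Hence $\tilde A$ has $O(d\varepsilon^{-2}\log n)$ rows, and $O(nd\varepsilon^{-2}\log n)$ entries of $A$ are observed.

Computing $\hat Z$, the scores, $\tilde AX$ and $\tilde{\mathbf w}$ costs $O(ndB)$, $O(nd^2)$, $O(nd^2K)$ and $O(d^3K)$ respectively. The total is $O(nd^2\varepsilon^{-2}\log n)$. These are the bounds stated in [1].

**Extension to repeated sampling:** A change to the second stage gives (2) with high probability on every input, at the same asymptotic cost. Theorem 1 does not depend on the value of $K$. We may therefore run that stage $R=\lceil\varepsilon^{-1}\log n\rceil$ times independently, with $K/R$ in place of $K$, and keep the run with the least sampled loss. Given the first stage, all runs violate (2) with probability at most $(1+\varepsilon)^{-R}\le n^{-1/2}$. This only selects an optimistic estimate of the loss, and we make no claim that it improves the weights.

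## 4 Optimality of the Guarantees

Neither the probability in Theorem 1 nor the condition in Theorem 2(b) is an artifact of the short proofs.

**Theorem 3.** Fix any $\varepsilon\in(0,1)$ and $C,c>0$. Each statement below holds, as $n\to\infty$, for some sequence of inputs with $d=1$, $X=\mathbf 1$ and symmetric $A\in\{0,1\}^{n\times n}$, satisfying Assumption 1 with $c_1=1/2$.

- (a) Given a constant $t>1$, we have $\Pr(\tilde L(\tilde{\mathbf w})>t\,\mathrm{OPT})\to1/t$.
- (b) Given a sequence $\kappa_n\to\infty$, we have $\Delta\le\kappa_n\sqrt{\mathrm{OPT}}$ and yet $\Pr(\tilde L(\tilde{\mathbf w})>2\,\mathrm{OPT})\ge n^{-o(1)}$.

The proof is in Appendix D. By (a), inequality (2) can fail with probability tending to $1/(1+\varepsilon)$, however large the constants $C$ and $c$ are. Replacing $1+\varepsilon$ by a larger constant does not restore high probability.

The example for (a) also locates the error in [1]. One row has true leverage score $1$, while its estimated score is $O(1/\log n)$ with probability $1-o(1)$. This contradicts [1, Lemma 2]. The proof of that lemma passes from relative approximation of entries to relative approximation of all linear combinations of columns. That step fails when the columns nearly cancel.

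## 5 Loss on the Full Graph

The abstract of [1] also claims that the learned weights are within $\varepsilon$ of $\mathbf w^*$. One might likewise hope to replace $\tilde L$ by $L$ in (2). Under Assumption 1 alone, no algorithm reading $o(n^2)$ entries has either guarantee.

**Proposition 2.** Let $n\ge6$ be even, $d=2$, $M=1$ and $c_1=1/3$. Fix one of the requirements $L(\mathbf w)\le2\,\mathrm{OPT}$ or $\|\mathbf w-\mathbf w^*\|\le1$. Suppose that an adaptive randomized algorithm knows $X$ and $\mathbf y$, reads at most $Q$ entries of $A$, and meets the requirement with probability at least $2/3$ on every input satisfying Assumption 1. Then $Q\ge\frac13\binom{n/2-1}{2}$.

An additive guarantee is available from the sample of Algorithm 1 if the solver is regularized.

**Proposition 3.** Let $\lambda=\varepsilon^2n^3dM^4$, and let $\mathbf w_\lambda$ minimize $\tilde L(\mathbf w)+\frac{\varepsilon\lambda}{3}\|\mathbf w\|^2$. Under Assumption 1, with probability at least $1-2dn^{1-\gamma^2C/36}-2(d+1)n^{-c/40}$,

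$$L(\mathbf w_\lambda)\le(1+\varepsilon)\,\mathrm{OPT}+\varepsilon\lambda\|\mathbf w^*\|^2.$$

See Appendices E and F for the proofs. Proposition 3 is our only use of matrix concentration, and no other result depends on it.

## 6 Concluding Remarks

The main inequality of [1] can be analyzed through one residual vector. Markov's inequality gives its exact worst-case success probability, $\varepsilon/(1+\varepsilon)$. Cauchy–Schwarz and a scalar Chernoff bound give high probability once the residual reaches the noise level of the first stage. Both results keep the original algorithm, observation budget and run-time.

## 7 Discussion and Future Work

Theorems 1 and 2 use little of the graph structure. The first needs no density assumption, and the second uses Assumption 1 for only one column of $AX$.

Theorem 3(b) treats $\varepsilon$ as fixed, so the best dependence of the threshold on $\varepsilon$ remains to be determined. We also do not know whether the additive term in Proposition 3 is optimal for its observation budget.

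## References

[1] S. Shin, I. Shomorony, and H. Zhao. Efficient learning of linear graph neural networks via node subsampling. In *Advances in Neural Information Processing Systems 36*, 2023.

[2] P. Drineas, M. W. Mahoney, and S. Muthukrishnan. Sampling algorithms for $\ell_2$ regression and applications. In *SODA*, 2006.

[3] T. Sarlós. Improved approximation algorithms for large matrices via random projections. In *FOCS*, 2006.

[4] M. Langberg and L. J. Schulman. Universal $\varepsilon$-approximators for integrals. In *SODA*, 2010.

[5] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. In *ITCS*, 2015.

[6] P. Drineas, R. Kannan, and M. W. Mahoney. Fast Monte Carlo algorithms for matrices I: Approximating matrix multiplication. *SIAM Journal on Computing*, 36(1), 2006.

[7] J. T. Holodnak, I. C. F. Ipsen, and T. Wentworth. Conditioning of leverage scores and computation by QR decomposition. arXiv:1402.0957, 2014.

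[8] A. El Alaoui and M. W. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. In *Advances in Neural Information Processing Systems 28*, 2015.

[9] M. B. Cohen, C. Musco, and C. Musco. Input sparsity time low-rank approximation via ridge leverage score sampling. In *SODA*, 2017.

[10] J. A. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8(1–2):1–230, 2015.

## A Related Work

**Node subsampling for linear GCNs:** The problem, the algorithm and the density assumption come from [1]. So does the entrywise concentration of $\hat Z$, which we reprove in Appendix C. The first stage is a form of sampled matrix multiplication [6]. We know of no other proof or correction of [1, Theorem 2].

**Sampling for linear regression:** Bounding a sketched optimum by evaluating it at the true minimizer is a standard idea; see Drineas, Mahoney and Muthukrishnan [2] and Sarlós [3]. Theorem 1 is a direct use of it. Proposition 1 is the usual extremal property of leverage scores, also recorded in [1]. Combining such a bound with scalar concentration is the principle of sensitivity sampling [4]. The argument of [1] instead uses the spectral approximation lemma of [5]. Our additions are the residual bound (6), its consequences for this algorithm, and the lower-bound examples.

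**Perturbed and regularized leverage scores:** Holodnak, Ipsen and Wentworth [7] analyze how the sensitivity of leverage scores to perturbations depends on conditioning. Theorem 3(a) exploits this known instability. Proposition 3 follows the standard analysis of ridge leverage score sampling [8, 9], once the argument for (6) shows that the computed scores dominate the ridge scores up to a factor of two.

## B Proof of Lemma 1

The case $\mu=0$ is trivial, so rescale to $\mu=1$. Indices with $p_j=1$ contribute no error, and $p_j=0$ forces $b_j=0$. Discard both kinds. For $|\theta|\le m$ we have $|\theta b_j/p_j|\le1$. Using $1+x\le e^x$, and $e^x\le1+x+x^2$ on $[-1,1]$,

$$\mathbb E\,e^{\theta b_j(I_j/p_j-1)}\le\exp\big(p_j(e^{\theta b_j/p_j}-1)-\theta b_j\big)\le e^{\theta^2b_j^2/p_j}\le e^{\theta^2|b_j|/m}.$$

By independence, the total error $E$ satisfies $\mathbb E\,e^{\theta E}\le e^{\theta^2/m}$. Markov's inequality with $\theta=\pm\delta m/2$ bounds each tail by $e^{-\delta^2m/4}$. ∎

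## C Proof of Lemma 2

Fix $\mathbf v\in\mathbb R^d$. For each row $i$, apply Lemma 1 with $b_j=a_{ij}[X\mathbf v]_j$, $\mu=nM\|X\mathbf v\|_\infty$, $m=B$ and $\delta=\gamma\varepsilon/3$. A union bound gives

$$\|(\hat Z-Z)\mathbf v\|_\infty\le\frac{\gamma\varepsilon}{3}\,nM\|X\mathbf v\|_\infty \tag{8}$$

except with probability $2n^{1-\gamma^2C/36}$. Suppose that (8) holds for both $\mathbf v=\mathbf e_1$ and $\mathbf v=\mathbf w^*$.

The entries of $Z\mathbf e_1$ lie in $[\gamma M^2n,\,M^2n]$. By (8), those of $\hat Z\mathbf e_1$ lie in $[\frac23\gamma M^2n,\,\frac43M^2n]$. Proposition 1, applied to this column, gives $\sqrt{\ell_i}\ge\gamma/(2\sqrt n)$ for every $i$.

The vector $\hat{\mathbf r}:=\mathbf y-\hat Z\mathbf w^*$ also lies in the column space of $[\hat Z\mid-\mathbf y]$. By (8), $\|\hat{\mathbf r}-\mathbf r\|_\infty\le\gamma\Delta/(3\sqrt n)$, so $\|\hat{\mathbf r}\|\le\|\mathbf r\|+\Delta/3$. Proposition 1 now gives

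$$|r_i|\le|\hat r_i|+\frac{\gamma\Delta}{3\sqrt n}\le\sqrt{\ell_i}\Big(\|\mathbf r\|+\frac\Delta3\Big)+\frac{2\Delta}{3}\sqrt{\ell_i}=\sqrt{\ell_i}\,(\|\mathbf r\|+\Delta). \tag{9}$$

This is (6). ∎

## D Proof of Theorem 3

Both parts use the following identity, valid for real $a,z$ and $s,s'>0$:

$$\min_{w\in\mathbb R}\big\{s(a-zw)^2+s'(n-nw)^2\big\}=\frac{(a-z)^2}{1/s+(z/n)^2/s'}. \tag{10}$$

To see it, note that $(\rho,\rho')=(a-zw,\,n-nw)$ ranges over the line $\rho-(z/n)\rho'=a-z$, and apply Cauchy–Schwarz with its equality case.

Throughout, $n$ is large and $T=[k]$ with $k=o(n)$. All row sums of $A$ will be at least $n-k$, so Assumption 1 holds with $c_1=1/2$. Both $B$ and $K$ are $\Theta(\log n)$.

**Part (a).** Let $k=\lceil tK\rceil+1$ and

$$A=\mathbf 1\mathbf 1^\top-\mathbf 1_T\mathbf 1_T^\top+\mathbf e_1\mathbf e_1^\top,\qquad\mathbf y=n\mathbf 1-k\mathbf 1_T.$$

Then $Z=\mathbf y+\mathbf e_1$, so $\mathrm{OPT}\le L(1)=1$.

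With probability at least $1-kB/n-e^{-B}=1-o(1)$, the first stage selects at least one column and none from $T$. Condition on such an outcome. Each selected column equals $\mathbf 1$, so the column space of $[\hat Z\mid-\mathbf y]$ is spanned by $\mathbf 1_T$ and $\mathbf 1_{T^c}$. Thus $\ell_i=1/k$ on $T$ and $\ell_i=1/(n-k)$ elsewhere. The corresponding row probabilities are $q=K/k$ and $q'=K/(n-k)$.

With probability at least $q(1-e^{-K})=1/t-o(1)$, the second stage selects row $1$ and some row outside $T$. Keep only these two terms of $\tilde L$. Identity (10), with $a=n-k$, $z=n-k+1$, $s=1/q$ and $s'=1/q'$, gives

$$\tilde L(\tilde{\mathbf w})\ge\frac1{q+q'}>t\ge t\,\mathrm{OPT}.$$

The strict inequality holds because $1/t-q\ge1/(tk)>q'$ for large $n$. Theorem 1 supplies the matching upper bound on the probability.

In this example $\mathbf e_1=Z-\mathbf y$, so $\ell_1([Z\mid-\mathbf y])=1$. The estimate used in [1] is $(\frac{1+\varepsilon}{1-\varepsilon})^2/k=O(1/\log n)$, as claimed in Section 4.

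**Part (b).** Choose integers $k=\alpha n$, with $\alpha\to0$ slowly enough that $\alpha K\to\infty$ and $\alpha^3\kappa_n^2\to\infty$. Let

$$A=\mathbf 1\mathbf 1^\top-\mathbf 1_T\mathbf 1_T^\top,\qquad\mathbf y=n\mathbf 1.$$

Then $Z=n\mathbf 1-k\mathbf 1_T$. By (10), with $a=n$, $z=n-k$, $s=k$ and $s'=n-k$,

$$\mathrm{OPT}=\frac{k^3}{1+\alpha(1-\alpha)}\in[k^3/2,\,k^3].$$

Also $|w^*|\le\|\mathbf y\|/\|Z\|\le2$, so $\Delta^2\le4n^3\le\kappa_n^2\,\mathrm{OPT}$.

The first stage misses $T$ with probability $(1-B/n)^k\ge e^{-2\alpha B}=n^{-o(1)}$. In that case the column space of $[\hat Z\mid-\mathbf y]$ is spanned by $\mathbf 1$, and every row has probability $q=K/n$. Put $h=\lceil3\alpha K\rceil\le4\alpha K$. The second stage selects exactly $h$ rows of $T$ with probability

$$\binom kh q^h(1-q)^{k-h}\ge\Big(\frac{kq}{h}\Big)^he^{-2kq}\ge4^{-h}e^{-2\alpha K}=n^{-o(1)}.$$

Independently, it selects at least $K/2$ rows outside $T$ with probability $1-o(1)$, by Chebyshev's inequality. When both events occur, the selected rows have total weight $s\ge3k$ in $T$ and $s'\ge n/2$ outside $T$. By (10),

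$$\tilde L(\tilde{\mathbf w})\ge\frac{k^2}{1/(3k)+2/n}=\frac{3k^3}{1+6\alpha}>2\,\mathrm{OPT}.\qquad∎$$

## E Proof of Proposition 2

Let $P=[n/2]$, $X=[\mathbf 1_P\mid\mathbf 1_{P^c}]$, $\mathbf y=3\mathbf e_1$ and $A_0=\mathbf 1\mathbf 1^\top-\mathbf e_1\mathbf e_1^\top$. For each of the $N=\binom{n/2-1}{2}$ pairs $\{a,b\}\subseteq P\setminus\{1\}$, obtain $A_{ab}$ from $A_0$ by setting entries $(a,b)$ and $(b,a)$ to zero. Then

$$Z=\big[\tfrac n2\mathbf 1-\mathbf u\;\big|\;\tfrac n2\mathbf 1\big],$$

where $\mathbf u=\mathbf e_1$ for $A_0$ and $\mathbf u=\mathbf e_1+\mathbf e_a+\mathbf e_b$ for $A_{ab}$. In every case $Z$ has rank two and entries at least $n/3$.

For $A_0$, the minimizer is $(-3,3)^\top$ and $\mathrm{OPT}=0$. For $A_{ab}$, the projection of $\mathbf y$ onto the column space is $\mathbf u$. The minimizer is therefore $(-1,1)^\top$ and $\mathrm{OPT}=6$, whereas $(-3,3)^\top$ has loss $18$. The two minimizers are $2\sqrt2>2$ apart. Under either requirement, no output is acceptable for both $A_0$ and $A_{ab}$.

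Run the algorithm on $A_0$. By averaging, some pair $\{a,b\}$ has one of its entries read with probability at most $Q/N$. With the same random choices, the run on $A_{ab}$ is identical unless this happens. On $A_{ab}$, the output is thus acceptable for $A_0$, and hence wrong, with probability at least $2/3-Q/N$. This must be at most $1/3$, so $Q\ge N/3$. ∎

## F Proof of Proposition 3

We use the matrix Bernstein inequality [10, Theorem 6.1.1]. If $W_i$ are independent, mean-zero, symmetric $D\times D$ matrices with $\|W_i\|\le\beta$ and $\|\sum_i\mathbb EW_i^2\|\le\sigma^2$, then for $x>0$,

$$\Pr\Big(\Big\|\sum_iW_i\Big\|\ge x\Big)\le2D\exp\Big(-\frac{x^2/2}{\sigma^2+\beta x/3}\Big).$$

The case $\mathbf y=0$ is trivial. Otherwise, let $G=[Z\mid-\mathbf y]$, with rows $\mathbf g_i^\top$. The matrix $F=G^\top G+\lambda\operatorname{diag}(1,\dots,1,0)$ is positive definite.

Condition on a first stage satisfying (8) for $\mathbf e_1,\dots,\mathbf e_d$. This excludes probability at most $2dn^{1-\gamma^2C/36}$, and gives

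$$\|(\hat Z-Z)\mathbf w\|_\infty\le\frac{\gamma\sqrt\lambda\,\|\mathbf w\|}{3\sqrt n}\qquad\text{for all }\mathbf w.$$

For $\mathbf v=(\mathbf w,\zeta)\in\mathbb R^{d+1}$, repeat (9) with $G\mathbf v$, $[\hat Z\mid-\mathbf y]\mathbf v$ and $\sqrt\lambda\|\mathbf w\|$ in place of $\mathbf r$, $\hat{\mathbf r}$ and $\Delta$. We obtain

$$(\mathbf g_i^\top\mathbf v)^2\le\ell_i\big(\|G\mathbf v\|+\sqrt\lambda\|\mathbf w\|\big)^2\le2\ell_i\,\mathbf v^\top F\mathbf v.$$

Hence $\mathbf h_i:=F^{-1/2}\mathbf g_i$ satisfies $\|\mathbf h_i\|^2\le2\ell_i$. Moreover, $\sum_i\mathbf h_i\mathbf h_i^\top\preceq I$.

Rows with $q_i\in\{0,1\}$ contribute no sampling error, since $q_i=0$ forces $\mathbf g_i=0$. For the other rows, put $W_i=(J_i/q_i-1)\mathbf h_i\mathbf h_i^\top$. Then $\|W_i\|\le2/K$ and $\mathbb EW_i^2\preceq(2/K)\mathbf h_i\mathbf h_i^\top$. Apply Bernstein's inequality with $\beta=\sigma^2=2/K$ and $x=\varepsilon/3$. Except with probability $2(d+1)n^{-c/40}$, we have $\|\sum_iW_i\|\le\varepsilon/3$. Evaluating this quadratic form at $F^{1/2}(\mathbf w,1)$ gives

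$$|\tilde L(\mathbf w)-L(\mathbf w)|\le\tfrac\varepsilon3\big(L(\mathbf w)+\lambda\|\mathbf w\|^2\big)\qquad\text{for all }\mathbf w.$$

By the definition of $\mathbf w_\lambda$,

$$\big(1-\tfrac\varepsilon3\big)L(\mathbf w_\lambda)\le\tilde L(\mathbf w_\lambda)+\tfrac{\varepsilon\lambda}3\|\mathbf w_\lambda\|^2\le\tilde L(\mathbf w^*)+\tfrac{\varepsilon\lambda}3\|\mathbf w^*\|^2\le\big(1+\tfrac\varepsilon3\big)\mathrm{OPT}+\tfrac{2\varepsilon\lambda}3\|\mathbf w^*\|^2.$$

Divide by $1-\varepsilon/3$ and use $\varepsilon<1$. ∎
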